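# Counting Markov Equivalent DAGs in $O((|V|+|E|)^{9/4+\varepsilon})$ Bit Operations via Batched Ratio Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a Markov equivalence class measures how much of a causal graph is left undetermined by observational data. For a chordal component with $m$ maximal cliques, Liu et al. (2025) reduced one step of each recursive call of the Clique-Picking algorithm to $O(m^2)$ unit-cost operations. The resulting bound for the whole count is still cubic in the input size, and it ignores the length of the integers involved. We transfer ratios of counts along the clique tree, which removes the recursion, and we evaluate these ratios in batches. The exact size of every class is then obtained deterministically in $O((|V|+|E|)^{\omega+\varepsilon})$ *bit* operations, where $\omega\le 9/4$ is the matrix multiplication exponent. When the separators have boundedly many different sizes, the cost is $O(|V|^{\omega+\varepsilon})$ at any edge density. On that family, a smaller exponent for the class size would count triangles below the exponent $\omega$, and a smaller exponent for the counts at all root cliques would do the same for multiplying 0/1 matrices.

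## 1. Introduction

A directed acyclic graph (DAG) describes the direct causal relations among a set of variables. Conditional independencies identify it only up to a Markov equivalence class (MEC), which is encoded by a completed partially directed acyclic graph, or CPDAG (Andersson et al., 1997). The number of DAGs in the class is used to choose interventions (He & Geng, 2008) and to weigh possible causal effects (Maathuis et al., 2009).

He et al. (2015) computed this number by recursing on the source vertex. Later methods added memoization and clique trees (Ghassami et al., 2019; Talvitie & Koivisto, 2019). They are exponential in the worst case, although one method of Talvitie & Koivisto needs only linearly many arithmetic operations when the clique size is bounded.

The Clique-Picking algorithm of Wienöbst et al. (2021; 2023) was the first polynomial method. It takes $O(m^2(|V|+|E|))$ operations on a chordal graph with $m$ maximal cliques. The work closest to ours is that of Liu et al. (2025), whose Theorems 4.1 and 4.2 generate the subproblems of one recursive call in $O(m^2)$ operations.

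Two costs remain. First, there can be linearly many calls, so the total bound is still cubic in $|V|+|E|$. Second, these analyses charge one step for arithmetic on integers that can have $\Theta(|V|\log|V|)$ bits. We address both.

1. We replace the recursion by two identities on a single clique tree. In the unit-cost model, $O(|V|+m^2)$ operations on that tree then give the entire count (Theorem 4.1).

2. Our main result is a bound on bit complexity (Theorem 4.2). If $\kappa$ is the mean size of a maximal clique, the entire count takes $\tilde O(|E|+|V|\,m^{5/4+\varepsilon}\kappa^{5/16})$ bit operations. For every CPDAG this gives $O((|V|+|E|)^{9/4+\varepsilon})$.

3. We reduce matrix multiplication and clique counting to these counting tasks (Theorem 7.1). The reductions match our upper bound on graphs with boundedly many separator sizes.

Section 2 fixes notation and Section 3 recalls the earlier algorithms. Section 4 states our algorithm and its guarantees, and Sections 5 and 6 develop its ingredients. Section 7 presents the reductions. The proofs are in Appendix A, and Appendix B works through an example.

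## 2. Preliminaries

### 2.1. Markov Equivalent DAGs

The undirected components of a CPDAG are connected chordal graphs (UCCGs). A *DAG of* a UCCG $G=(V,E)$ is an acyclic orientation without v-structures, that is, one in which the parents of each vertex form a clique. Write $\mathrm{Size}(G)$ for their number and $n=|V|$. The size of an MEC is the product of $\mathrm{Size}(G)$ over the UCCGs of its CPDAG (Andersson et al., 1997).

A DAG of a UCCG has exactly one source, because a shortest path between two sources would contain a v-structure.

Cliques need not be maximal and may be empty. A clique $S$ is *initial* in a DAG if no edge enters it from outside. Let $W(S)=W_G(S)$ be the number of DAGs of $G$ in which $S$ is initial and carries a prescribed linear order. Reordering an initial clique creates no cycle or v-structure, so the choice of order is immaterial. In particular,

$$\mathrm{Size}(G)=W(\emptyset)=\sum_{v\in V}W(\{v\}).$$

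We have $1\le W(S)\le n!$, since maximum cardinality search can begin with any clique. For a maximal clique $K$, the *rooted count* $\mathrm{Size}(G^K)=|K|!\,W(K)$ is the number of DAGs with a topological ordering that starts with $K$.

### 2.2. Clique Trees

A clique tree $T$ has the $m$ maximal cliques as nodes, and the nodes containing any given vertex are connected in $T$. It can be built in linear time, and $m\le n$ and $\sum_K|K|\le |V|+|E|$ (Blair & Peyton, 1993). We assume $m\ge2$, since otherwise the answer is $n!$.

We call the $2m-1$ nodes and edges of $T$ its *elements*. An element $x$ has a label $V_x$ and a sign $\mu_x$:

- a node $K$ has label $K$ and sign $+1$;
- an edge $KK'$ has the separator $K\cap K'$ as label, and sign $-1$.

The *height* of $x$ is $h_x=|V_x|\ge1$, and $W_x=W(V_x)$. An edge is strictly lower than both of its endpoints.

A *subtree* is a nonempty connected subgraph of $T$, viewed as a set of elements. Its signs sum to $1$. By the Helly property, the intersection of pairwise intersecting subtrees is a subtree. Hence, for every clique $S$, the set $T_S=\{x:S\subseteq V_x\}$ is a subtree.

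Let $\kappa=\frac1m\sum_K|K|$, let $\sigma$ be the number of distinct separator sizes, and put

$$\rho=\min\{\kappa,\ m,\ \sigma^2\}.$$

### 2.3. Bit Complexity

We count bit operations on a random access machine. The notation $\tilde O$ hides polylogarithmic factors, and $\varepsilon>0$ is an arbitrary fixed constant.

Integer multiplication, division, greatest common divisors, products of many integers, and reduction modulo many integers take quasi-linear time in the total input length (von zur Gathen & Gerhard, 2013). So does *rational reconstruction*: recovering a fraction with denominator at most $M$ from an approximation with error below $1/(2M^2)$ (Pan & Wang, 2004).

Let $\omega$ and $\omega_2$ be the exponents of matrix products of shapes $s\times s\times s$ and $s\times s^2\times s$ over $\mathbb Q$. They are unchanged by field extension (see Bürgisser et al., 1997, Chapter 15). Input size, symmetrization and splitting into square blocks give $\max\{3,4\omega/3\}\le\omega_2\le\omega+1$. Therefore

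$$\theta:=1+\omega_2/2-\omega\in[0,1/2].$$

Our numerical exponents use the bounds $\omega\le9/4$ (OpenAI, 2026; see also Pass, 2026) and $\omega_2\le25/8$ (Uznanski, 2026, Corollary 1.2). Nothing else depends on these two results.

## 3. Clique-Picking and Super Cliques Transfer

Making a maximal clique $K$ initial forces the direction of some edges and leaves a set $\mathcal C_G(K)$ of smaller UCCGs. Wienöbst et al. (2023) show that

$$W(K)=\prod_{J\in\mathcal C_G(K)}\mathrm{Size}(J),$$

and they express $\mathrm{Size}(G)$ as a weighted sum of these products. Their recursion meets at most $2m-1$ distinct UCCGs.

Liu et al. (2025) describe $\mathcal C_G(K)$ by groups of nodes called super cliques, and update the groups when the root crosses an edge of $T$. Counting a comparison of two separators as one step, they bound the generation of all $m$ lists by $O(m^2)$. Over the whole recursion this gives $O(m^3)$.

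The lists of one call can contain $\Theta(m^2)$ entries, as they do for a path. However, they are needed only to form the numbers $W(K)$. We keep the idea of moving the root across an edge, but apply it directly to these numbers and never produce the lists.

## 4. The Ratio Transfer Algorithm

A *pair* $f=(e,K)$ consists of an edge $e$ of $T$ and one of its endpoints $K$. Its *level* is $t_f=h_e$, and its *ratio* is $r_f=W_e/W_K$. If the ratios along a path are known, multiplying and dividing them gives the quotient of the $W$-values at its two ends.

Each pair has a subtree $F_f$, its *flower*, which is defined in Section 5. The flower contains $K$, and all its elements have height greater than $t_f$.

**Algorithm 1** Ratio-Trans

**Input:** A UCCG $G$ with a clique tree $T$.
**Output:** $\mathrm{Size}(G)$ and all rooted counts.

1. Find the flower $F_f$ of every pair $f$.
2. For each pair $f=(e,K)$, in nonincreasing order of level, traverse $F_f$ from $K$ to obtain $W_x/W_K$ for all $x\in F_f$, and set
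$$r_f\leftarrow\sum_{x\in F_f}\mu_x\,(h_x-t_f)!\,W_x/W_K.$$
3. Traverse $T$ from a node $a$ to obtain $u_x=W_x/W_a$ for all $x$.
4. Set $W_a\leftarrow\prod_xu_x^{-\mu_x}$, and then $W_x\leftarrow u_xW_a$ for all $x$.
5. Return $\sum_x\mu_x\,h_x!\,W_x$ and the numbers $|K|!\,W_K$.

**Theorem 4.1.** *Algorithm 1 is correct. It uses $O(m^2)$ inclusion tests between labels and $O(n+m^2)$ other unit-cost operations.*

Executed literally, Step 2 may perform $\Theta(m^2)$ operations on long integers, which again gives a cubic bit bound. Section 6 replaces Steps 2 and 3 by a batched procedure and yields our main result.

**Theorem 4.2.** *For a UCCG $G$ with $m\ge 2$ maximal cliques, $\mathrm{Size}(G)$ and all rooted counts can be computed exactly and deterministically in*

$$\tilde O\big(|E|+|V|\,m^{\omega-1+\varepsilon}\rho^{\theta}\big)\ \subseteq\ \tilde O\big(|E|+|V|\,m^{5/4+\varepsilon}\rho^{5/16}\big)$$

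*bit operations. In particular:*

1. *the cost is $O(|V|\,|E|^{\omega-1+\varepsilon})$ for every such $G$;*
2. *the cost is $O(|V|^{\omega+\varepsilon})$ whenever $\kappa$ or $\sigma$ is $|V|^{o(1)}$;*
3. *the size of the MEC of any CPDAG $(V,E)$ can be computed in $O((|V|+|E|)^{\omega+\varepsilon})$ bit operations.*

These bounds include the construction of the clique tree and all inclusion tests.

## 5. Flowers and Counting Identities

**Definition 5.1.** (Flower) Let $S$ be a clique. The elements $x$ with $S\subsetneq V_x$ form a subforest of $T$, whose components are the *flowers of $S$*. For a pair $f=(e,K)$, we write $F_f$ for the flower of $V_e$ that contains $K$.

For a separator $S$, the node sets of these subtrees are the $S$-flowers of Wienöbst et al. (2021). They play the role of super cliques but need no root.

**Theorem 5.2.** (Sum identity) *Let $S$ be a clique, and let $F$ be either $T_S$ or a flower of $S$. Then*

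$$W(S)=\sum_{x\in F}\mu_x\,(h_x-|S|)!\,W_x. \tag{1}$$

These equations determine the numbers $W_x$ up to a common factor. The next identity fixes that factor.

**Theorem 5.3.** (Product identity) *Over all elements of $T$,*

$$\prod_xW_x^{\mu_x}=1. \tag{2}$$

Giving opposite signs to cliques and separators is a familiar device from decomposable graphical models (Lauritzen, 1996). What matters here is that (1) involves only counts in the original graph $G$, so all flowers share the same unknowns.

## 6. The Batched Transfer Operation

We want to evaluate many instances of (1) with one matrix product. There are two obstacles. Different flowers normalize $W_x$ by different denominators, which become known only as the computation proceeds. Also, the factorial coefficients are themselves long integers.

### 6.1. Anchors and Pieces

For $0\le t\le n$, let $T_{>t}$ be the subforest of elements of height greater than $t$. We give each of its components an *anchor* node, in decreasing order of $t$. A component that contains components of $T_{>t+1}$ inherits the anchor of one with the most elements. Any other component is a single node and is its own anchor. For $t<h_x$, let $a_t(x)$ be the anchor of the component containing $x$.

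Whenever the anchor of $x$ changes, its component at least doubles in size. Hence the anchor changes at most $\log_2(2m)$ times. Split $\{1,\dots,h_x-1\}$ into maximal intervals on which $a_t(x)$ is constant. Then split each of these into $O(\log n)$ dyadic intervals, that is, intervals of the form $\{c2^j,\dots,(c+1)2^j-1\}$. We call the resulting intervals the *pieces* of $x$.

For an interval $I$ that is a piece of some element, define

$$\mathcal X_I=\{x: I\text{ is a piece of }x\},\qquad \mathcal F_I=\{f:t_f\in I\},\qquad s_I=|\mathcal X_I|+|\mathcal F_I|.$$

**Proposition 6.1.** *We have $s_I\le4m$, $\ \sum_Is_I=O(m\log^2n)$, and $\sum_I|I|\,s_I\le6m\kappa$.*

### 6.2. Evaluating One Batch

The next lemma handles the factorials. Rows with nearby levels share most of their factorial coefficient, and the part that remains is short. We combine this with the standard device of cutting a vector of long integers into a matrix of short ones (see, e.g., Storjohann, 2005).

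**Lemma 6.2.** *Let $A$ be a matrix over $\{0,\pm1\}$ with at most $s\le4n$ rows and at most $s$ columns. Suppose the rows have levels $t_i\ge 0$ that lie in an interval of $\lambda\le n$ integers and take at most $\sigma$ values. Suppose the columns have heights $h_j$ with $\max_it_i\le h_j\le n$, and integer weights $z_j\ge0$ of $O(n\log n)$ bits. Then all sums*

$$y_i=\sum_jA_{ij}\,(h_j-t_i)!\,z_j$$

*can be computed in $\tilde O\big(n\,s^{\omega-1+\varepsilon}\min\{\lambda,s,\sigma^2\}^{\theta}\big)$ bit operations.*

### 6.3. The Iterative Algorithm

Let $P$ be the least integer with $2^P>4m(n!)^3$. Algorithm 2 sweeps through the levels from the top, keeping each $u_x$ as a reduced fraction.

**Algorithm 2** Batch-Trans-Op

**Input:** $T$ and the flowers $F_f$.
**Output:** $u_x=W_x/W_a$ for all $x$, where $a$ is the anchor of $T_{>0}=T$.

Compute the anchors and pieces, and set $y_f\leftarrow0$ for every pair. For $t=n,n-1,\dots,1$:

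1. For each piece $I$ with $\max I=t$, use Lemma 6.2 once to perform the following update for all $f\in\mathcal F_I$:
$$y_f\leftarrow y_f+\sum_{x\in\mathcal X_I\cap F_f}\mu_x\,(h_x-t_f)!\,\lfloor2^Pu_x\rfloor .$$
2. For each pair $f=(e,K)$ of level $t$, recover $v_f=W_e/W_{a_t(K)}$ from $2^{-P}y_f$ by rational reconstruction.
3. Insert the elements of height $t$ to form $T_{>t-1}$. Use the values $v_f$ to set $u_x=W_x/W_{a_{t-1}(x)}$ for each new element and each element whose anchor changes.

**Theorem 6.3.** *Algorithm 2 is correct and takes $\tilde O(n\,m^{\omega-1+\varepsilon}\rho^\theta)$ bit operations.*

## 7. Reductions to Exact Counting

In view of Theorem 4.1, one might hope for quadratic bit complexity. The following unconditional reductions show what that would entail.

**Theorem 7.1.**

1. *The integer product of two $\nu\times\nu$ matrices with entries in $\{0,1\}$ can be recovered from the rooted counts of two UCCGs, each with $\tilde O(\nu)$ vertices and $\sigma\le5$. Construction and recovery take $\tilde O(\nu^2)$ bit operations.*
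2. *Fix $\ell\ge1$. The number of $3\ell$-cliques of a graph on $\nu$ vertices can be recovered from $\mathrm{Size}(G)$ for eight UCCGs, each with $\tilde O(\nu^\ell)$ vertices, $\tilde O(\nu^{\ell+1})$ edges and $\sigma\le8$. Construction and recovery take $\tilde O(\nu^{\ell+1})$ bit operations.*

Consider UCCGs with $\sigma\le8$, and let $c\ge2$. Computing their rooted counts in $O(|V|^c)$ bit operations would multiply 0/1 matrices in $\tilde O(\nu^c)$. Computing only $\mathrm{Size}(G)$ in that time would count triangles in $\tilde O(\nu^c)$. Theorem 4.2 attains every $c>\omega$ for both tasks.

For large $\ell$, the graphs in part 2 are sparse. A bound $O((|V|+|E|)^{c})$ with $c<\omega$ would therefore beat the exponent $\omega\ell$ of the clique algorithm of Nešetřil & Poljak (1985). We do not infer optimality on sparse graphs from this, since recent work casts doubt on the corresponding conjecture for large cliques (see Jabal Ameli et al., 2026, and the references there).

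The proof groups vertices into $\ell$-cliques as Nešetřil & Poljak do. It encodes each group by its members and their neighbours, in the spirit of Abboud et al. (2015). The new ingredient is a family of small UCCGs whose sizes have prescribed prime factors. They allow many separate answers to be read from one exact count.

## 8. Conclusion

Transferring ratios in batches gives the exact size of any MEC in $O((|V|+|E|)^{9/4+\varepsilon})$ bit operations. The earlier bounds were cubic in the input size even at unit cost. For boundedly many separator sizes, our exponent in $|V|$ is matched by reductions from matrix multiplication and triangle counting.

We have not shown that the factor $\rho^\theta$ is necessary. It can reach $|V|^{\theta}$ on dense graphs with many separator sizes, and removing it is open. Our results are asymptotic, and we report no experiments. Algorithm 1 needs no fast matrix multiplication and is the natural version to implement.

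## A. Technical Proofs

### A.1. The Identities and Algorithm 1

*Proof of Theorem 5.2.* We first describe the flowers of $S$. Let $J$ range over the components of the subgraph induced by the common neighbours of $S$. If $S=\emptyset$, this subgraph is $G$. Put

$$F_J=\bigcup_{v\in J}T_{S\cup\{v\}}.$$

If $v,v'\in J$ are adjacent, then $S\cup\{v,v'\}$ is a clique, so their two subtrees meet. Thus $F_J$ is a subtree. Whenever $S\subsetneq V_x$, the nonempty clique $V_x\setminus S$ lies in exactly one $J$. The subtrees $F_J$ therefore partition the subforest in Definition 5.1, and they are the flowers of $S$.

Fix a DAG $D$ of $G$. For a set $A$ of elements, let $\chi(A)$ be the sum of $\mu_x$ over those $x\in A$ whose label is initial in $D$. We claim that, if $S$ is initial, then

$$\chi(F_J)=1\text{ for every }J,\qquad\text{and}\qquad\chi(T_S)=1. \tag{3}$$

We use downward induction on $|S|$. Fix $J$, and let $v$ be the unique source of $D[J]$. Every vertex of $S$ is a parent of $v$. Any other parent would be adjacent to all of $S$ and to $v$, so it would lie in $J$, which is impossible. Hence $S\cup\{v\}$ is initial.

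Suppose $x\in F_J$ has an initial label. The first vertex of the clique $V_x\setminus S$ has all its parents in $S$, so it is the source $v$ of $D[J]$. Consequently $\chi(F_J)=\chi(T_{S\cup\{v\}})$, which is $1$ by induction.

Thus $\chi$ agrees with the sum of all signs on each flower. The remaining elements of $T_S$ have label $S$, which is initial. Hence $\chi(T_S)$ is the sum of all signs in $T_S$, namely $1$. This last argument also covers the base case of a maximal clique, which has no flowers. The claim follows.

Now sum (3) over the $W(S)$ DAGs in which $S$ is initial with a prescribed order. For $x\in T_S$, those in which $V_x$ is also initial are exactly the DAGs in which $V_x$ is initial with an order that begins with the prescribed order of $S$. There are $(h_x-|S|)!\,W_x$ of them, which proves (1). $\square$

*Proof of Theorem 5.3.* Let $C$ be a nonempty connected vertex set whose outside neighbourhood $N(C)$ is a clique. Let $\beta(C)$ count the acyclic orientations of the edges meeting $C$ in which all edges between $N(C)$ and $C$ point into $C$, and the parents of every vertex of $C$ form a clique of $G$.

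Once a clique $X$ is initial, the components of $G-X$ are oriented independently. Indeed, a directed cycle cannot enter $X$, and the parents of a vertex are determined by the edges at that vertex. Hence

$$W(X)=\prod_{C\text{ component of }G-X}\beta(C),$$

and all these factors are positive. It suffices to show that each $\beta(C)$ has total exponent zero in (2).

The set $C$ is a component of $G-V_x$ exactly when $N(C)\subseteq V_x$ and $V_x\cap C=\emptyset$. Equivalently, $x\in T_{N(C)}\setminus U$, where $U=\bigcup_{v\in C}T_{\{v\}}$. Since $C$ is connected, $U$ is a subtree. The subtrees $T_{\{s\}}$ with $s\in N(C)$ meet each other and meet $U$. By the Helly property, $T_{N(C)}\cap U$ is a subtree. The signs over $T_{N(C)}\setminus U$ therefore sum to $1-1=0$. $\square$

*Proof of Theorem 4.1.* Every edge in $F_f$ has height greater than $t_f$. The traversal in Step 2 therefore uses only ratios that are already known. The assignment to $r_f$ is (1) divided by $W_K$. Substituting $W_x=u_xW_a$ in (2) and using $\sum_x\mu_x=1$ gives Step 4. Step 5 is (1) with $S=\emptyset$.

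After testing all $O(m^2)$ inclusions between labels, each flower is found by a search of $T$ in $O(m)$ steps. There are $2m-2$ pairs, and each takes $O(m)$ operations in Step 2. The factorials take $O(n)$ operations, and Steps 3–5 take $O(m)$. $\square$

### A.2. The Bit Complexity

*Proof of Proposition 6.1.* There are fewer than $2m$ elements and fewer than $2m$ pairs, so $s_I\le4m$. Each element has $O(\log^2n)$ pieces, and each level lies in $O(\log n)$ dyadic intervals of length at most $n$. This gives the second bound.

Root $T$ and charge each edge to its child endpoint. This shows that the heights of the edges sum to at most $m\kappa$. The pieces of $x$ have total length $h_x-1$, so

$$\sum_I|I|\,|\mathcal X_I|\le\sum_xh_x\le2m\kappa.$$

A piece does not contain $0$, so $|I|\le\min I$. The pieces containing a level $t$ have lengths that are distinct powers of two, each at most $t$. Hence $\sum_I|I|\,|\mathcal F_I|\le2\sum_ft_f\le4m\kappa$. $\square$

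*Proof of Lemma 6.2.* Put $g=\lceil\min\{\sqrt\lambda,\sqrt s,\sigma\}\rceil$ and $b=\lceil s/g\rceil$. Note that $g^2\le4s$.

We first divide the rows into at most $g$ classes, within each of which the levels differ by at most $4ng/s$. If $g\ge\sigma$, use one class per level. Otherwise $g^2\ge\min\{\lambda,s\}$, so $\lambda s\le4ng^2$. Cutting the interval of levels into $g$ equal parts then gives differences of at most $\lambda/g\le4ng/s$. Subdivide the classes to obtain at most $2g$ groups of at most $b$ rows.

Consider one group, with largest level $\tau$. For its rows, define

$$B_{ij}=A_{ij}\frac{(h_j-t_i)!}{(h_j-\tau)!},\qquad z'_j=(h_j-\tau)!\,z_j .$$

The quotient of factorials is a product of $\tau-t_i\le4ng/s$ integers, each at most $n$. The integer $z'_j$ has $O(n\log n)$ bits. For a suitable $L=O((ng/s)\log n)$, each $B_{ij}$ therefore has at most $L$ bits, and we can write

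$$z'_j=\sum_{k=0}^{b-1}Z_{jk}2^{kL},\qquad 0\le Z_{jk}<2^L.$$

Then $y_i=\sum_k(BZ)_{ik}2^{kL}$. Forming $B$ from these short products, forming $Z$, and assembling the $y_i$ cost $\tilde O(bsL+sn)=\tilde O(sn)$ per group.

The product $BZ$ has shape at most $b\times s\times b$. View it as a square product of order $\lceil s/g^2\rceil=O(s/g^2)$ whose block products have shape $g\times g^2\times g$. It takes

$$O\big((s/g^2)^{\omega}g^{\omega_2}s^{\varepsilon}\big)$$

arithmetic operations. This includes the additions of blocks, because $\omega_2\ge3$. Both stages use fixed bilinear algorithms over $\mathbb Q$, applied recursively to depth $O(\log s)$. After clearing denominators, they compute a known integer multiple of $BZ$ using integers of $O(L+\log s)$ bits. Each operation thus costs $\tilde O(ng/s)$.

Over all groups, the matrix products cost

$$\tilde O\Big(g\cdot\frac{ng}{s}\cdot(s/g^2)^{\omega}g^{\omega_2}s^\varepsilon\Big)=\tilde O\big(n\,s^{\omega-1+\varepsilon}g^{2\theta}\big).$$

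This absorbs the other cost $\tilde O(gsn)$, since $s^{\omega-2}g^{2\theta}=(s/g^2)^{\omega-2}g^{\omega_2-2}=\Omega(g)$. Finally, $g^2\le4\min\{\lambda,s,\sigma^2\}$. $\square$

*Proof of Theorem 6.3.* We prove the following invariant: at the start of iteration $t$, we have $u_x=W_x/W_{a_t(x)}$ for every $x\in T_{>t}$. It is vacuous for $t=n$.

In Step 1, every $x\in\mathcal X_I$ has $h_x>\max I=t$. So $u_x$ is available, and Lemma 6.2 applies with $s=s_I$ and $\lambda=|I|$. The anchor of $x$ is constant on $I$, so the value of $u_x$ used here equals $W_x/W_{a_{t'}(x)}$ for every $t'\in I$.

Consider a pair $f=(e,K)$ of level $t$ in Step 2. Every piece containing $t$ has now been processed. The flower $F_f$ is a connected subgraph of $T_{>t}$, so all its elements have the anchor $a=a_t(K)$. Each of them has exactly one piece containing $t$. Consequently

$$y_f=\sum_{x\in F_f}\mu_x\,(h_x-t)!\,\big\lfloor2^PW_x/W_a\big\rfloor .$$

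By (1),

$$\Big|2^{-P}y_f-\frac{W_e}{W_a}\Big|\le2m\cdot n!\cdot2^{-P}<\frac1{2(n!)^2}.$$

Since $W_a\le n!$, rational reconstruction returns $v_f$ exactly. In particular, rounding errors do not pass from one level to the next.

In Step 3, a node of height $t$ is isolated in $T_{>t-1}$ and receives $u_x=1$. An edge $e=KK'$ of height $t$ joins two old components, and

$$\frac{v_{(e,K)}}{v_{(e,K')}}=\frac{W_{a_t(K')}}{W_{a_t(K)}}.$$

Within each new component, traverse the old components, starting at the one whose anchor is retained. With $O(1)$ operations per new edge, we obtain the quotient of the $W$-values of each old anchor and the new anchor. One multiplication then updates each affected $u_x$, and one gives $u_e$ from $v_{(e,K)}$. This restores the invariant. After iteration $1$, it gives the required output.

For the running time, the anchors and pieces can be computed level by level in $\tilde O(nm)$. There are $O(m\log m)$ anchor changes, $\tilde O(m)$ roundings and accumulator updates, and $O(m)$ reconstructions. Every stored fraction is a quotient of two integers that are at most $n!$, and $P=O(n\log n)$. All this work costs $\tilde O(nm)$.

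By Lemma 6.2 and $s_I\le4m$, the batches cost

$$\tilde O\Big(n\,m^{\omega-2+\varepsilon}\sum_Is_I\min\{|I|,4m,\sigma^2\}^\theta\Big).$$

By Proposition 6.1, the sum is $\tilde O(m\min\{m,\sigma^2\}^\theta)$. It is also $\tilde O(m\kappa^\theta)$, because $|I|^\theta\le\kappa^\theta(1+|I|/\kappa)$ and $\sum_I|I|s_I\le6m\kappa$. Hence the sum is $\tilde O(m\rho^\theta)$. $\square$

*Proof of Theorem 4.2.* Build $T$ in $\tilde O(|V|+|E|)$ bit operations. Multiply the $(2m-1)\times n$ incidence matrix of the labels by its transpose. This takes $O(n/m)$ square products, costs $\tilde O(nm^{\omega-1+\varepsilon})$, and decides all inclusions between labels. The flowers are then found in $\tilde O(m^2)$.

Replace Steps 2 and 3 of Algorithm 1 by Algorithm 2. In Step 4, form the numerator and denominator of $\prod_xu_x^{-\mu_x}$ separately, and divide once. Their factors have $\tilde O(nm)$ bits in total, so this costs $\tilde O(nm)$. The rest of Steps 4 and 5 consists of $O(m)$ factorials and operations on $\tilde O(n)$-bit integers. Together with Theorem 6.3, this proves the general bound.

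For the numerical form, $1\le\rho\le m$ gives

$$m^{\omega-1}\rho^\theta=(m/\rho)^{\omega-1}\rho^{\omega_2/2}\le(m/\rho)^{5/4}\rho^{25/16}=m^{5/4}\rho^{5/16}.$$

Since $\theta\le\omega-1$, we also have $m^{\omega-1}\rho^\theta\le(m\kappa)^{\omega-1}\le(|V|+|E|)^{\omega-1}$. As $G$ is connected, this proves part 1. Part 2 follows from $m\le n$. For part 3, sum the bound over the UCCGs of the CPDAG and multiply their sizes in quasi-linear time. In all three parts, logarithmic factors are absorbed by adjusting $\varepsilon$. $\square$

### A.3. The Reductions

For a UCCG $H$ with a clique tree, possibly a single node, and an integer $g\ge0$, put

$$\Phi_H(g)=\sum_y\mu_y\,(g+h_y)!\,W_H(V_y),\qquad d_H(g)=\Phi_H(g)-g!\,\mathrm{Size}(H),$$

where $y$ ranges over the elements of that tree. By (1), $\Phi_H(0)=\mathrm{Size}(H)$, so $d_H(0)=0$. For a single vertex, $d_H(g)=g\cdot g!$. The number $\Phi_H(g)$ is the size of $H$ after adding $g$ dominating vertices, a quantity studied by He & Yu (2016). We use only the displayed definition.

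**Lemma A.1.** *Let $Q$ be a clique, and let $S_1,S_2,\dots$ be nonempty proper subsets of $Q$, not necessarily distinct. Form $G$ by adding disjoint UCCGs $H_i$ and joining every vertex of $H_i$ to every vertex of $S_i$. Then $G$ is a UCCG, and for every $S\subseteq Q$,*

$$W(S)=\sum\ (|Q|-|S_{i_k}|)!\ \prod_{j=1}^kd_{H_{i_j}}\big(|S_{i_j}|-|S_{i_{j-1}}|\big)\prod_{i\notin\{i_1,\dots,i_k\}}\mathrm{Size}(H_i). \tag{4}$$

*The sum is over all $k\ge0$ and all index sequences with $S=:S_{i_0}\subsetneq S_{i_1}\subsetneq\dots\subsetneq S_{i_k}$.*

*Proof.* Add $S_i$ to every label of a clique tree of $H_i$, and attach this tree to the node $Q$ by an edge with label $S_i$. The result is a clique tree of the connected graph $G$, so $G$ is a UCCG.

When $S_i$ is initial, $H_i$ may carry any of its own DAGs, independently of the rest of $G$. Therefore $W(Q)=\prod_i\mathrm{Size}(H_i)$, and for each clique $Y$ of $H_i$,

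$$W(S_i\cup Y)=W(S_i)\,W_{H_i}(Y)/\mathrm{Size}(H_i). \tag{5}$$

The subtree $T_S$ consists of $Q$ and, for each $i$ with $S\subseteq S_i$, the $i$-th attached tree with its connecting edge. Substituting (5) in (1) gives

$$W(S)=(|Q|-|S|)!\,W(Q)+\sum_{i:\,S\subseteq S_i}\frac{d_{H_i}(|S_i|-|S|)}{\mathrm{Size}(H_i)}\,W(S_i).$$

The terms with $S_i=S$ vanish. Expanding this recurrence gives (4). $\square$

**Lemma A.2.** (Prime gadget) *Let $g\ge1$, and let $q\ge11$ be a prime with $q>g+1$. In $g\,(\log q)^{O(1)}$ bit operations, one can construct a UCCG $H$ and compute $d_H(g)\bmod q$, such that:*

1. *$H$ has $O(\log q)$ vertices and no clique of size four;*
2. *$\mathrm{Size}(H)$ is $q$ times a known power of two;*
3. *$q$ does not divide $d_H(g)$.*

*Proof.* Suppose $H$ is obtained by gluing UCCGs $H'$ and $H''$ at one vertex $v$, and $X$ is a nonempty clique of $H'$. Then

$$W_H(X)=W_{H'}(X)\,W_{H''}(\{v\}). \tag{6}$$

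Indeed, if $X$ is initial, the unique source of $H$ lies in $X$, which forces $v$ to be the source of $H''$. Conversely, any two DAGs counted on the right combine into one counted on the left.

A *gem* is a path on four vertices together with an apex adjacent to all four. Its clique tree is a path of three triangles. The flower of every pair is a single node, so all ratios are $1$, and (2) gives $W_x=1$ for every element. By (1), a vertex lying in $j$ triangles has $W(\{v\})=2j-(j-1)=j+1$. This value is $4$ at the apex, $2$ at the ends of the path, and $3$ at its inner vertices.

Let $k\ge1$ be the largest integer with $6\cdot2^k-3\le q$. Glue $k$ gems in a row, so that the $i$-th has a path end $v_{i-1}$ and apex $v_i$. By (6),

$$W(\{v_i\})=4^i2^{k-i}=2^{k+i}.$$

Likewise, the four vertices of the $i$-th gem other than $v_{i-1}$ contribute $(4+3+3+2)\,4^{i-1}2^{k-i}=3\cdot2^{k+i}$ to the size. The row of gems therefore has size

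$$2^k+3\sum_{i=1}^k2^{k+i}=2^k(6\cdot2^k-5).$$

By (6), attaching a leaf to $v_i$ preserves the old values of $W$ on nonempty cliques and increases the size by $2^{k+i}$. The number $q-(6\cdot2^k-3)$ lies in $[0,6\cdot2^k)$. Write it as $\sum_{i=0}^kc_i2^i$, with $c_i\in\{0,1\}$ for $i<k$ and $0\le c_k\le5$. Attach $c_i$ leaves to $v_i$. The resulting graph $H^0$ has size $2^k(q-2)$.

Let $H^1$ be $H^0$ with two more leaves at $v_0$. Let $H^2$ be $H^1$ with an edge between these two leaves. Extend a clique tree of $H^0$ by two nodes of height $2$ for $H^1$, or by one node of height $3$ for $H^2$. Each new node is attached by an edge with label $\{v_0\}$. By (6),

$$\Phi_{H^1}(g)=\Phi_{H^0}(g)+2^{k+1}\big((g+2)!-(g+1)!\big),$$

$$\Phi_{H^2}(g)=2\Phi_{H^0}(g)+2^{k}\big((g+3)!-2(g+1)!\big).$$

These formulas also hold at $g=0$, where they give the sizes $2^kq$ and $2^{k+1}q$. Moreover,

$$d_{H^2}(g)-2d_{H^1}(g)=\Phi_{H^2}(g)-2\Phi_{H^1}(g)=2^k\,g(g+1)\,(g+1)!,$$

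which is not divisible by $q$. So at least one of $H^1$ and $H^2$ has all three properties. To find it, run Algorithm 1 on both graphs and evaluate the factorials modulo $q$. $\square$

*Proof of Theorem 7.1.* Both parts use the same layered construction. There are $L$ layers of *items*. Each item $\alpha$ has sets $\mathrm{in}(\alpha),\mathrm{out}(\alpha)\subseteq[\nu]$, with $|\mathrm{out}(\alpha)|=\ell$. Pad $\mathrm{in}(\alpha)$ with numbers from $\{\nu+1,\dots,2\nu\}$ to a set $\mathrm{in}^*(\alpha)$ of size $\nu$.

Let $Q=\{0,\dots,L\}\times[2\nu]$. To an item $\alpha$ in layer $j\in\{1,\dots,L\}$, assign

$$S_\alpha=\big(\{0,\dots,j-2\}\times[2\nu]\big)\cup\big(\{j-1\}\times\mathrm{in}^*(\alpha)\big)\cup\big(\{j\}\times\mathrm{out}(\alpha)\big).$$

This set has size $(2j-1)\nu+\ell$. A chain in (4) therefore uses at most one item per layer, in increasing order of layers. For $\alpha$ in layer $j$ and $\beta$ in layer $j+1$,

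$$S_\alpha\subsetneq S_\beta\iff\mathrm{out}(\alpha)\subseteq\mathrm{in}(\beta). \tag{7}$$

We apply Lemma A.1, giving each item either a single vertex or a prime gadget. The primes are taken from the first $2\nu^\ell$ primes above $11\nu^\ell$. These have magnitude $\tilde O(\nu^\ell)$ and are found by a sieve in $\tilde O(\nu^\ell)$ time.

The key observation is that a term of (4) is divisible by $q$ unless its chain contains every item whose gadget was built for $q$.

*Part 1.* Let the matrices be $A$ and $B$. Take $L=3$ and $\ell=1$. Each layer has items $1,\dots,\nu$, with $\mathrm{out}(i)=\{i\}$. The in-sets are empty in layer 1, $\mathrm{in}(j)=\{i:A_{ij}=1\}$ in layer 2, and $\mathrm{in}(k)=\{j:B_{jk}=1\}$ in layer 3. Items in layers 1 and 2 receive single vertices. Item $k$ in layer 3 receives a gadget $H_k$ for its own prime $q_k$ and $g=2\nu$.

For item $i$ in layer 1, the set $S_i$ together with its attached vertex is a maximal clique $K_i$. By (5), $W(K_i)=W(S_i)$, so the rooted counts give $W(S_i)$.

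Let $D_i$ be this value minus the corresponding value in the graph built without layer 2. By (4), $D_i$ is the sum over the chains from $S_i$ that use layer 2. Modulo $q_k$, only those ending at item $k$ of layer 3 survive. By (7), there are $(AB)_{ik}$ of them. Thus

$$D_i\equiv(AB)_{ik}\cdot(3\nu-1)!\cdot2\nu\,(2\nu)!\cdot d_{H_k}(2\nu)\prod_{k'\ne k}\mathrm{Size}(H_{k'})\pmod{q_k}. \tag{8}$$

Every factor after $(AB)_{ik}$ is invertible modulo $q_k$, and $0\le(AB)_{ik}\le\nu<q_k$. Hence (8) determines $(AB)_{ik}$.

*Part 2.* Let $\Gamma$ be a graph on $[\nu]$, where we may assume $\nu\ge3\ell$. Take $L=4$. The items of each layer are the $\ell$-cliques $\alpha$ of $\Gamma$. We set $\mathrm{out}(\alpha)=\alpha$, and let $\mathrm{in}(\alpha)$ be the set of common neighbours of $\alpha$.

Items in layers 2 and 3 receive single vertices. Give each $\alpha$ its own prime $q_\alpha$. Its copy in layer 1 receives a gadget $H_\alpha$ for $q_\alpha$ and $g=\nu+\ell$. Its copy in layer 4 receives a gadget $H'_\alpha$ for the same prime and $g=2\nu$.

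Build four graphs by omitting any subset of layers 2 and 3. Let $D$ be the sum of their sizes, with sign $-1$ when exactly one layer is omitted and $+1$ otherwise. By (4) with $S=\emptyset$, $D$ is the sum over the chains that use both middle layers.

Modulo $q_\alpha$, only the chains that start and end at the two copies of $\alpha$ survive. By (7), their number $N_\alpha$ is the number of ordered pairs $(\beta,\gamma)$ of $\ell$-cliques for which $\alpha\cup\beta\cup\gamma$ is a $3\ell$-clique. Therefore

$$D\equiv N_\alpha\,(3\nu-\ell)!\,\big(2\nu\,(2\nu)!\big)^2\,d_{H_\alpha}(\nu+\ell)\,d_{H'_\alpha}(2\nu)\prod_{\alpha'\ne\alpha}\mathrm{Size}(H_{\alpha'})\,\mathrm{Size}(H'_{\alpha'})\pmod{q_\alpha}. \tag{9}$$

The coefficient of $N_\alpha$ is invertible, so we obtain $N_\alpha\bmod q_\alpha$. Repeat the construction with a disjoint set of primes. Since $N_\alpha\le\nu^{2\ell}$, the two residues determine $N_\alpha$. The number of $3\ell$-cliques is then $\frac{(\ell!)^3}{(3\ell)!}\sum_\alpha N_\alpha$.

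*Sizes and running time.* In both parts there are $O(\nu^\ell)$ items. Each contributes $O(\log\nu)$ vertices, which are joined to $O(\nu)$ vertices of $Q$. The graphs thus have $\tilde O(\nu^\ell)$ vertices and $\tilde O(\nu^{\ell+1})$ edges, and are built in $\tilde O(\nu^{\ell+1})$ time. A layer of single vertices contributes one separator size, and a layer of gadgets contributes at most three. This gives $\sigma\le5$ in part 1 and $\sigma\le8$ in part 2.

Let $\Pi$ be the product of the primes used in one construction. Up to known powers of two, the long products in (8) and (9) are $\Pi/q$ and $(\Pi/q)^2$. We have $(\Pi/q)\bmod q=(\Pi\bmod q^2)/q$, so one simultaneous reduction gives all these residues in $\tilde O(\nu^\ell)$. The other factors cost $\tilde O(\nu)$ per prime.

Finally, each $D_i$ or $D$ has $\tilde O(\nu^\ell)$ bits and is reduced modulo all the primes in $\tilde O(\nu^\ell)$. There are $\nu$ such integers in part 1 and two in part 2. The total is $\tilde O(\nu^{\ell+1})$ in both cases. $\square$

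## B. Working Example

Take the running example of Liu et al. (2025), with maximal cliques

$$K_1=abc,\quad K_2=bcd,\quad K_3=be,\quad K_4=ef,\quad K_5=bgj,\quad K_6=bgi,\quad K_7=bhj.$$

Step 2 of Algorithm 1 gives the following ratios.

| Edge | Separator | Ratio at first endpoint | Ratio at second endpoint |
|---|---|---|---|
| $K_1K_2$ | $bc$ | $1$ | $1$ |
| $K_5K_6$ | $bg$ | $1$ | $1$ |
| $K_5K_7$ | $bj$ | $1$ | $1$ |
| $K_1K_3$ | $b$ | $2\cdot2!-1!=3$ | $1$ |
| $K_1K_5$ | $b$ | $3$ | $3\cdot2!-2\cdot1!=4$ |
| $K_3K_4$ | $e$ | $1$ | $1$ |

The product identity gives $W(K_1)=4$. Transferring this value yields $W=4,4,12,12,3,3,3$ at $K_1,\dots,K_7$, and $W=4,3,3,12,12,12$ at the six edges in the order listed. Hence

$$\mathrm{Size}(G)=3!\,(4+4+3+3+3)+2!\,(12+12)-2!\,(4+3+3)-1!\,(12+12+12)=94.$$
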